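# Decoding Sparse JL: Dimension, Sparsity and Confidence in Feature Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing replaces $x\in\mathbb R^n$ by $Ax\in\mathbb R^m$, where $A$ is random and has $s$ nonzero entries per column. Jagadeesan (NeurIPS '19) determined when $\|Ax\|_2$ approximates $\|x\|_2$ for sparse JL matrices, as a function of the ratio $v=\|x\|_\infty/\|x\|_2$. We determine when $\|x\|_2$ can be recovered from $Ax$ by any method. For error $\epsilon$, failure probability $\delta\le1/n$ and dimension $m\ge C\epsilon^{-2}\ln(1/\delta)$, sparsity

$$s=1+\frac{v\ln(1/\delta)}{\epsilon\sqrt m}$$

suffices up to factors polylogarithmic in $n$, with a polynomial-time decoder. For $n\ge m^4$ we prove a matching lower bound for matrices with random signs, allowing arbitrary supports, magnitudes and decoders.

Both sparse JL and the median-of-repetitions sketch have sparsity nearly linear in $\ln(1/\delta)$. We show that, on all of $\mathbb R^n$, sparsity $\tilde O(\sqrt{\ln(1/\delta)})$ suffices at the optimal dimension $O(\epsilon^{-2}\ln(1/\delta))$. At dimension $O(\epsilon^{-2}\ln^2(1/\delta))$, sparsity polylogarithmic in $n$ suffices however small $\delta$ is.

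## 1 Introduction

Feature hashing [WDL+09] is popular because it is cheap. If $A$ has at most $s$ nonzero entries per column, computing $Ax$ takes $s$ operations per nonzero feature. The basic design question is how small the *sparsity* $s$ can be for a given dimension, accuracy and confidence. Throughout, $p=\ln(1/\delta)$ and $L=\ln n$, and $\tilde O$ hides powers of $L$.

### Random Projections

The usual requirement on a random $m\times n$ matrix is that, for each fixed $x$,

$$\mathbb P\big[\|Ax\|_2\in(1\pm\epsilon)\|x\|_2\big]\ge1-\delta. \tag{1}$$

**Theorem 1.1** ([KN14]). *Sparse JL satisfies (1) on $\mathbb R^n$ with $m=O(\epsilon^{-2}p)$ and $s=O(\epsilon^{-1}p)$.*

Nelson and Nguyen [NN13] showed that this sparsity is nearly optimal. Høgsgaard et al. [HKL+23] extended their bound to data sets with far more points than features, which corresponds to $p\gg L$. Their lower bound has the form $\Omega(\epsilon^{-1}p/\ln(m/p))$. Under (1), additional rows therefore save only a logarithmic factor in sparsity.

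### Connection to Feature Hashing

Hashing behaves better on the sets $S_v=\{x:\|x\|_\infty\le v\|x\|_2\}$. Let $v(m,\epsilon,\delta,s)$ be the largest $v$ for which uniform sparse JL satisfies (1) on $S_v$. Freksen, Kamma and Larsen [FKL18] found this function for $s=1$, and Jagadeesan found it for general $s$. Her result implies the following.

**Theorem 1.2** ([Jag19]). *In the regimes where $v(m,\epsilon,\delta,s)$ is neither $0$ nor $1$, it is $O\big(\sqrt{\epsilon s\ln(m\epsilon^2/p)/p}\big)$.*

### Generalizing to Arbitrary Decoders

These limits concern the statistic $\|Ax\|_2$. An application that estimates distances or inner products from stored projections can use other statistics. We define a *sketch* to be a random matrix $A$ together with a decoder $D$, and we replace (1) by

$$\mathbb P\big[D(A,Ax)\in(1\pm\epsilon)\|x\|_2\big]\ge1-\delta. \tag{2}$$

The projection is still linear and costs the same to compute. The classical sketch takes a median of independent repetitions.

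**Theorem 1.3** ([AMS99, CCF02, TZ12]). *Let $\delta\le1/n$, and stack $O(p)$ independent feature hashing matrices with $O(\epsilon^{-2})$ rows each. The median of the block norms satisfies (2) on $\mathbb R^n$. With probability $1-\delta$, coordinatewise medians give $\hat x$ with $\|x-\hat x\|_\infty\le\epsilon\|x\|_2$.*

The sparsity is again of order $p$. We know of no earlier sketch that improves this by a polynomial factor with $m=\mathrm{poly}(p/\epsilon)$. Alman and Yu [AY20] evaluate the repetitions faster by fast matrix multiplication, without making the matrix sparser. Sparse recovery with very small $\delta$ is studied in [GNP+13, LNW17], mainly in terms of rows and decoding time. The update-time lower bounds of [LNN15] are at most polylogarithmic in $n$.

### Main Results

Call a matrix distribution *sign-symmetric* if, given the absolute values of all entries, the signs of the nonzero entries are independent and uniform. The supports and magnitudes may have any joint distribution. A *random-sign sketch* is one whose matrix is within total variation distance $1/2$ of a sign-symmetric distribution. This class contains feature hashing, the sketch of Theorem 1.3, and every sparse JL distribution in the sense of [Jag19].

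Put $\lambda=\ln(e/\epsilon)$ and $\Gamma=L^{5/2}\lambda^3$. The letter $C$ denotes a sufficiently large absolute constant.

**Theorem 1.4.** *Let $n\ge3$, $0<\epsilon<1$, $\delta\le1/n$, $0<v\le1$ and $m\ge C\epsilon^{-2}p$. There is a random-sign sketch with at most $m$ rows and a polynomial-time decoder that satisfies (2) for each $x\in S_v$ and has sparsity*

$$s\le C\,\Gamma\Big(\Gamma+\frac{pv}{\epsilon\sqrt m}\Big).$$

*For $v=1$, the decoder also returns $\hat x$ such that $\|x-\hat x\|_\infty\le\epsilon\|x\|_2$ with probability $1-\delta$.*

**Theorem 1.5.** *Let $\epsilon\le1/100$ and $\delta\le1/n$. Suppose a sketch with $m$ rows and sparsity $s\ge1$ satisfies (2) for each $x\in S_v$.*

*(a) If $n\ge Cp\max(\epsilon^{-2},v^{-2})$, then $m\ge\epsilon^{-2}p/C$.*

*(b) If it is a random-sign sketch and $\epsilon^{-2}p\le m\le n^{1/4}$, then $s\ge \dfrac{pv}{C\epsilon\sqrt{mL}}$.*

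Part (a) is a standard bound (compare [JW13]), included for completeness. Let $v^*(m,\epsilon,\delta,s)$ be the supremum of the $v\le 1$ for which some random-sign sketch with $m$ rows and sparsity $s$ satisfies (2) on $S_v\subseteq\mathbb R^n$. The two theorems give the counterpart of Jagadeesan's characterization.

**Corollary 1.6.** *If $\epsilon\le1/100$, $\delta\le1/n$, $C\epsilon^{-2}p\le m\le n^{1/4}$ and $s\ge2C\Gamma^2$, then*

$$v^*(m,\epsilon,\delta,s)=\tilde\Theta\Big(\min\Big(1,\frac{\epsilon s\sqrt m}{p}\Big)\Big).$$

In Theorem 1.2, performance grows at most like $\sqrt{s\ln m}$. With a decoder it grows like $s\sqrt m$. On all of $\mathbb R^n$, the sparsities compare as follows, up to logarithmic factors.

| Estimate of the norm | $m=\Theta(\epsilon^{-2}p)$ | $m=\Theta(\epsilon^{-2}p^2)$ |
|---|---|---|
| Norm of $Ax$ | $p/\epsilon$ | $p/\epsilon$ |
| Median of repetitions | $p$ | $p$ |
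| Theorem 1.4 | $\sqrt p$ | $1$ |

For example, all distances among $N\ge n$ points can be recovered from projections of dimension $O(\epsilon^{-2}\ln N)$ and sparsity $\tilde O(\sqrt{\ln N})$. By [HKL+23], Euclidean embeddings cannot achieve this once $\ln N$ exceeds a large power of $L$.

The results have three limitations.

- The gain over Theorem 1.3 appears only when $p$ exceeds a fixed power of $L$. We have not optimized that power.
- The construction uses fixed base matrices. Random ones work with high probability, but we cannot certify them efficiently. Given these matrices, sampling $A$ is efficient.
- We do not know whether Theorem 1.5(b) holds without random signs.

### 1.1 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For a vector $u$, let $u_j^*$ be its $j$th largest absolute entry, and let $u_S$ be its restriction to $S$, extended by zeros. We use the norms

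$$\|u\|_{(k)}=\sum_{j\le k}u_j^*,\qquad 
\|u\|_{J,v}=\max\{\langle t,u\rangle:\ \|t\|_0\le J,\ \|t\|_2\le1,\ \|t\|_\infty\le v\}.$$

They are related by $\|u\|_{(k)}=\sqrt k\,\|u\|_{k,k^{-1/2}}$. Let

$$\mathcal X=\{x:\|x\|_2\le1,\ \|x\|_\infty\le v\}.$$

An *$(s,q)$ block matrix* $B$ has $s$ blocks of $q$ rows. In block $b$, column $i$ has a single nonzero entry $\sigma_{i,b}\in\{\pm1\}$, in row $r(i,b)$. Independent uniform rows and signs give the unnormalized block sparse JL distribution. The median estimate is

$$\mathrm{Med}_B(y)_i=\operatorname{median}_{b\in[s]}\ \sigma_{i,b}\,y_{r(i,b)}.$$

The letter $\Pi$ denotes a uniformly random signed permutation matrix. Note that $\mathrm{Med}_{B\Pi}=\Pi^{-1}\mathrm{Med}_B$.

Besides the Bernstein and Chernoff bounds, we use two published inequalities.

**Talagrand's inequality** ([Tal96]; see [GLZ00] for the moment form). Let $(Y_i(\theta))_{\theta\in\Theta}$ be independent centered random vectors, with $\Theta$ finite. Suppose $|Y_i(\theta)|\le M$ and $\sum_i\mathbb EY_i(\theta)^2\le\sigma^2$ for every $\theta$. Then $Z=\max_\theta|\sum_iY_i(\theta)|$ satisfies $\|Z\|_{L_P}\lesssim\mathbb EZ+\sigma\sqrt P+MP$ for all $P\ge1$.

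**The Bretagnolle–Huber inequality** ([BH79]). The two error probabilities of any test between laws $\mu$ and $\nu$ sum to at least $\frac12e^{-\mathrm{KL}(\mu\|\nu)}$.

### 1.2 Proof Techniques

The tradeoff has a simple informal explanation. At probability $e^{-p}$, about $p$ coordinates can collide with a heavy coordinate, all with the same sign. Large coordinates of this kind can be detected in their other rows and subtracted. Those of size $1/\sqrt m$ cannot, and together they shift the heavy coordinate by about $p/(s\sqrt m)$. This changes the squared norm by about $pv/(s\sqrt m)$.

Our decoder follows this picture in three stages.

1. Very sparse matrices reduce the largest entries of the residual to average size $\tilde O(1/\sqrt m)$.
2. One median step with a denser matrix estimates the heavy coordinates.
3. A clipped bilinear statistic accounts for the remaining mass.

The difficulty is that an $s$-sparse matrix with independent columns has two equal columns with probability at least $(2m)^{-s}$, which is far larger than $\delta$. Lemma 2.2 avoids this by controlling the largest coordinates deterministically and using randomness only for the others.

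Several ingredients come from earlier work. Iterated medians on an expander appear in [BIR08], and summation by parts over an expander appears in [BGI+08]. Randomizing a fixed matrix follows Krahmer and Ward [KW11]. Separating heavy from light coordinates is standard in moment estimation [KNPW11]. The lower bound uses Maurey's sampling argument and a reweighting modeled on [CLM+15]. Its hard vectors resemble the compressible kernel vectors of [GMM22].

Section 2 states the main lemmas, and Section 3 deduces the theorems. The appendices prove the lemmas.

## 2 Bounding the Decoding Error

In Sections 2.1 and 2.2, $n$ exceeds an absolute constant.

### 2.1 Bounding the error of one median step

A *test of type $(J,v)$* is a pair $(T,t)$ with $|T|\le J$, $t\in[0,v]^T$ and $\|t\|_2\le1$. Given an $(s,q)$ block matrix $B$, assign row $r$ the weight $\alpha_r=\max\{t_i:i\in T,\ B_{ri}\ne0\}$, with $\max\emptyset=0$. Define

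$$Z_{T,t}(f)=\frac1s\sum_r\alpha_r\,|(Bf_{T^c})_r|,\qquad N_{J,v}(f)=\sup_{(T,t)\text{ of type }(J,v)}Z_{T,t}(f).$$

Both are seminorms in $f$. Call $B$ *good* if it has the following two properties, where $C_0$ is an absolute constant.

**(G1)** Every set $S$ of at most $q/256$ columns meets at least $\frac{31}{32}s|S|$ rows.

**(G2)** For all integers $1\le J\le a\le n$, all $v$ with $v^{-2}\in[n]$, and all $f\in\mathbb R^n$,

$$\big\|N_{J,v}(\Pi f)\big\|_{L_{aL}(\Pi)}\le C_0\Big(\sqrt{\frac{Js+aL}{sq}}\,\|f\|_2+\frac{aLv}{s}\|f\|_\infty\Big).$$

**Lemma 2.1.** *If $s\ge128L$, a block sparse JL matrix is good with probability at least $1-n^{-2}$.*

The next lemma is our main tool. Its failure probability does not depend on $s$.

**Lemma 2.2.** *Let $B$ be good and $v^{-2}\in[n]$. Let $J\le k\le n$ be powers of two with $J\le q/512$. For each fixed $u$, with probability at least $1-e^{-kL}$ over $\Pi$,*

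$$\big\|\mathrm{Med}_{B\Pi}(B\Pi u)-u\big\|_{J,v}\lesssim\sqrt{\frac{(Js+k)L}{sq}}\,\|u\|_2+\frac{Lv}{s}\|u\|_{(k)}.$$

### 2.2 Obtaining the norm from an approximation

**Lemma 2.3.** *Suppose $\lambda^2/v^2\le J\le\min(n,p/L^2)$. Put $\rho=\epsilon^2\lambda^3/J$ and $m'=\lceil\epsilon^{-2}p\rceil$. Let $G$ be an $m'\times n$ matrix of independent entries, each equal to $1$ or $-1$ with probability $\rho/2$ apiece and $0$ otherwise. Condition on every column having at most $2\rho m'$ nonzeros, an event of probability at least $1-n^{-2}$.*

*For fixed $x,z\in\mathcal X$ with $\|x-z\|_{J,v}\le\epsilon$, the explicit function (6) of $(G,Gx,z)$ equals $\|x\|_2^2\pm O(\epsilon)$ with probability at least $1-2e^{-3p}$.*

### 2.3 Perturbations that no decoder can detect

Call an $m\times n$ matrix $A$ *balanced* if there is a diagonal matrix $\Omega$ with the following properties. Its diagonal entries lie in $[0,1]$, and at least $3n/4$ of them equal $1$. Moreover, let $W$ be obtained from $A\Omega$ by deleting zero rows and scaling the others to unit norm. Then every column of $W$ has squared norm at most $4m/n$, and $\|WW^\top-I\|_F^2\le16m^2/n$.

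**Lemma 2.4.** *The matrix of a random-sign sketch is balanced with probability at least $1/4$.*

**Lemma 2.5.** *Let $A$ be balanced with sparsity $s$, where $64\le m\le n^{1/4}$. Let $h\in[m]$, $0<\theta\le1$ and $m^{-1/2}\le\tau\le1$, and put $\kappa=2\theta s\sqrt h/\tau$. There are a set $T$ of size $h$ and vectors $g,\Delta$ such that*

$$A\big(\theta\mathbf 1_T/\sqrt h-g\big)=A\Delta,\qquad n\|\Delta\|_2^2\lesssim h+\kappa\tau^2m.$$

*Here $g$ vanishes on $T$ and has at most $3\kappa$ nonzero entries, each an integer multiple of $\tau/n$ in $[-\tau,\tau]$.*

## 3 Proof of Main Results from Error Bounds

### 3.1 Proof of Theorem 1.4

If $m\ge n$, use a diagonal matrix of random signs. This also covers bounded $n$. After rescaling $m$ and $\epsilon$ by constants, it suffices to assume that $\epsilon$ is small and $\epsilon^{-2}p\le m\le n$, and to achieve $O(m)$ rows and error $O(\epsilon)$.

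**Parameters.** Let $C_1\ge128$ and then $C_2\ge512$ be large absolute constants. If $p<(2C_2\Gamma)^2$, Theorem 1.3 already gives the result. Otherwise, increase $v$ if necessary so that

$$v\sqrt p\ge2C_2\Gamma,\qquad v^{-2}\in[n]. \tag{3}$$

Put $X=pv/(\epsilon\sqrt m)$, so that $X\le v\sqrt p$. The adjustment of $v$ changes $X$ to at most $O(X+\Gamma)$. It therefore suffices to achieve sparsity $O(\Gamma(1+X))$.

Let $k$ be the power of two with $3p\le kL<6p$. Then $k\le m$. We first estimate $\|x\|_2^2$ to within $O(\epsilon)$ under the promise $x\in\mathcal X$.

The decoder maintains $z\in\mathcal X$, initially $0$. A *round* uses a good matrix $B$ and a fresh $\Pi$, and the rows of $B\Pi$ are included in $A$. The decoder computes

$$\tilde x=z+\mathrm{Med}_{B\Pi}(B\Pi x-B\Pi z)$$

and replaces $z$ by a point of $\mathcal X$ nearest to $\tilde x$ in a specified norm. Since $x\in\mathcal X$, the new $z$ satisfies $\|x-z\|\le2\|x-\tilde x\|$ in that norm. The residual $u=x-z$ entering a round is independent of the fresh $\Pi$ and has $\|u\|_2\le2$. Thus Lemma 2.2 applies in each round, with failure probability at most $e^{-3p}$.

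**Stage 1.** We obtain

$$\|x-z\|_{(k)}\lesssim kL^{3/2}/\sqrt m. \tag{4}$$

Let $s_1=\lceil C_1L\rceil$ and $q_1=\lceil m/L^2\rceil$. If $k>q_1/512$, then $\|x\|_{(k)}\le\sqrt k\lesssim kL/\sqrt m$, so $z=0$ satisfies (4).

Otherwise, run $R=\lceil\log_2n\rceil$ rounds with $(s_1,q_1)$ matrices and the norm $\|\cdot\|_{(k)}$. Apply Lemma 2.2 with the norm $\|\cdot\|_{k,k^{-1/2}}$. For $C_1$ large, successive residuals satisfy

$$\|u_{\rm new}\|_{(k)}\le O\big(k\sqrt{L/q_1}\big)+\tfrac12\|u\|_{(k)}.$$

The initial value is at most $\sqrt k$, so (4) follows. This stage has $O(m)$ rows and sparsity $O(L^2)$.

**Stage 2.** Let $s_2=\lceil C_2(L+L^{3/2}X)\rceil$ and $q_2=\lceil C_2m/s_2\rceil$. Since $s_2\le3C_2L^{3/2}v\sqrt p$, condition (3) gives

$$\frac{kv^2}{2s_2}\ge\frac{v\sqrt p}{2C_2L^{5/2}}\ge\lambda^3.$$

Let $J$ be the largest power of two not exceeding $k/s_2$. Then

$$\lambda^2/v^2\le J\le\min(q_2/512,\ p/L^2).$$

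Run one round with an $(s_2,q_2)$ matrix and the norm $\|\cdot\|_{J,v}$. By Lemma 2.2 and (4),

$$\|x-z\|_{J,v}\lesssim\sqrt{\frac{kL}{C_2m}}+\frac{Lv}{s_2}\cdot\frac{kL^{3/2}}{\sqrt m}\lesssim\frac{\epsilon}{\sqrt{C_2}}.$$

For $C_2$ large, we conclude that

$$\|x-z\|_{J,v}\le\epsilon. \tag{5}$$

This stage has $O(m)$ rows and sparsity $s_2$.

**Stage 3.** Append an independent matrix $G$ from Lemma 2.3, and output the estimate of that lemma. The matrix has $O(m)$ rows and sparsity

$$2\rho m'\lesssim p\lambda^3/J\lesssim L\lambda^3s_2\lesssim\Gamma(1+X).$$

Let $F(y)$ denote the output of the three stages on input $y=Ax$. For each $x\in\mathcal X$, we have $F(Ax)=\|x\|_2^2\pm O(\epsilon)$ and (5), except with probability $O(L)e^{-3p}$.

**Removing the promise.** All entries of $A$ lie in $\{0,\pm1\}$. Hence every round satisfies $\|\tilde x\|_\infty\le\|y\|_\infty+(n+1)\|z\|_\infty$, and the new $z$ equals $\tilde x$ whenever $\tilde x\in\mathcal X$. There are $O(L)$ rounds, and $\rho\ge n^{-2}$ in (6). Consequently, for some $\eta=n^{-O(L)}$,

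$$\|y\|_\infty\le\eta\quad\Longrightarrow\quad F(y)<1/8.$$

Now let $x\in S_v$ and $y=Ax$. If $y=0$, output $0$. Otherwise start with the least $\Lambda\in2^{\mathbb Z}$ such that $\Lambda\ge\|y\|_\infty/\eta$. Halve $\Lambda$ until $F(y/\Lambda)\ge1/8$, giving up after $\lceil\log_2(2\sqrt n/\eta)\rceil$ halvings. Output $\Lambda\sqrt{F(y/\Lambda)}$.

For $x\neq0$, let $\Lambda_x\in2^{\mathbb Z}$ satisfy $\|x\|_2\le\Lambda_x<2\|x\|_2$. There are $O(L^2)$ powers of two $\Lambda$ in $[\Lambda_x,\,2\sqrt n\Lambda_x/\eta]$, and $x/\Lambda\in\mathcal X$ for each of them. The three stages succeed on all of these vectors except with probability $O(L^3)e^{-3p}\le\delta$.

On this event $F(y/\Lambda_x)\ge1/4-O(\epsilon)\ge1/8$. So $\|y\|_\infty>\eta\Lambda_x$, and the search starts above $\Lambda_x$. It starts inside the interval, because $\|y\|_\infty\le\sqrt n\|x\|_2$. It therefore stops at some $\Lambda\ge\Lambda_x$ where $F$ is at least $1/8$ and has additive error $O(\epsilon)$. The relative error is thus $O(\epsilon)$, and $\Lambda\le4\|x\|_2$. For $v=1$, (5) also gives $\|x-\Lambda z\|_\infty\le4\epsilon\|x\|_2$.

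**Efficiency and signs.** The nearest-point computations are convex programs. Solving them to additive accuracy $n^{-2}$, and returning $\tilde x$ itself when it lies in $\mathcal X$, preserves all the bounds. So the decoder runs in polynomial time.

The proof works for any fixed good matrices. If they are drawn from block sparse JL conditioned on goodness, then $A$ is a sign-symmetric matrix conditioned on an event of probability $1-O(L/n^2)\ge1/2$. This is a random-sign sketch. ∎

### 3.2 Proof of Theorem 1.5

Let $\gamma\sim N(0,I_n/n)$ be independent of $A$.

**(a)** Except with probability $\delta$, we have $\gamma\in S_v$ and $\|\gamma\|_2\in1\pm\epsilon$. The decoder therefore distinguishes $A\gamma$ from $(1+10\epsilon)A\gamma$, with error probabilities summing to at most $4\delta$. For fixed $A$, the divergence between these two Gaussian laws is $O(m\epsilon^2)$. The Bretagnolle–Huber inequality gives $8e^{-p}\ge e^{-O(m\epsilon^2)}$, which proves (a).

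**(b)** Suppose that $s\le c\,pv/(\epsilon\sqrt{mL})$ for a small constant $c$. Implicit constants below do not depend on $c$. Since $s\ge1$ and $\epsilon\sqrt m\ge\sqrt p$,

$$1\le v^{-2}\le c^2p/L.$$

In Lemma 2.5 take $h=\lceil9/v^2\rceil$, $\theta=10\epsilon$ and $\tau=\sqrt{L/m}$. Then $h\le10c^2p/L$, $\kappa\le64cp/L$ and $\tau\le cv$.

Let $\mathcal Z_0$ consist of all vectors $\mathbf 1_T/\sqrt h$ with $|T|=h$. Let $\mathcal Z_1$ consist of all vectors $(1+\theta)\mathbf 1_T/\sqrt h-g$, where $g$ has the form described in the last sentence of Lemma 2.5. These families do not depend on $A$. Their union $\mathcal Z$ satisfies

$$|\mathcal Z|\le2n^h\big(n(2n+1)\big)^{3\kappa}\le e^{O(cp)}.$$

Every $z\in\mathcal Z$ has $1\le\|z\|_2\le2$ and $\|z\|_\infty\le v/2$.

Both $nv^2$ and $n\epsilon^2$ are at least $m^3\ge10^{12}p$. By Gaussian and chi-squared tail bounds, for each $z\in\mathcal Z$ the following hold except with probability $\delta$:

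$$\|\gamma\|_\infty\le v/2,\qquad \big|\|z+\gamma\|_2^2-\|z\|_2^2-1\big|\le\epsilon.$$

In that case $z+\gamma\in S_v$. A correct estimate then has square at most $2+6\epsilon$ if $z\in\mathcal Z_0$, and at least $2+14\epsilon$ if $z\in\mathcal Z_1$.

So comparing the squared estimate with $2+10\epsilon$ identifies the family containing $z$, with error probability at most $2\delta$ over $(A,\gamma)$. By Lemma 2.4 and averaging, there is a balanced $A$ for which the error probabilities over $\gamma$, summed over all $z\in\mathcal Z$, total at most $8\delta|\mathcal Z|$.

For this $A$, Lemma 2.5 gives $z_0\in\mathcal Z_0$ and $z_1\in\mathcal Z_1$ with

$$Az_1=A(z_0+\Delta),\qquad n\|\Delta\|_2^2\lesssim h+\kappa L\lesssim cp.$$

By data processing, the laws of $A(z_0+\gamma)$ and $A(z_1+\gamma)$ have divergence at most $n\|\Delta\|_2^2/2$. The Bretagnolle–Huber inequality now gives

$$\tfrac12e^{-O(cp)}\le8e^{-p}e^{O(cp)}.$$

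Since $p\ge c^{-2}$, this is false for small $c$. ∎

## Appendix A: Proof of Lemma 2.1

**(G1).** Expose the $s|S|$ row choices of the columns in $S$ one at a time. Each repeats an earlier row with conditional probability at most $|S|/q\le1/256$. So at least $s|S|/32$ repeats occur with probability at most

$$(32e/256)^{s|S|/32}\le e^{-s|S|/32}\le n^{-4|S|}.$$

Summing over nonempty $S$ gives failure probability at most $2n^{-3}$.

**(G2).** Fix $J,a,v,f$, and put $P=aL$. Let $H(f)$ be the expression multiplying $C_0$ in (G2).

Round the weights of each test up to multiples of $v/n$. This can only increase $Z_{T,t}$. The rounded weights satisfy $\|t\|_\infty\le v$ and $\|t\|_2\le2$, and there are at most $(n+1)^{2J}\le e^{3P}$ rounded tests.

Fix a rounded test and condition on the columns in $T$. The weights $\alpha$ are now fixed, with

$$\|\alpha\|_1\le2s\sqrt J,\qquad\|\alpha\|_2^2\le4s,\qquad\|\alpha\|_\infty\le v.$$

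We have

$$sZ_{T,t}(f)=\max_{\theta\in\{\pm1\}^{sq}}\ \sum_{i\notin T}\sum_{b\le s}\theta_{r(i,b)}\,\alpha_{r(i,b)}\,\sigma_{i,b}f_i.$$

The summands are independent, centered and bounded by $v\|f\|_\infty$. Their variances sum to at most $4s\|f\|_2^2/q$. Also $\mathbb E[sZ_{T,t}(f)]\le\|\alpha\|_1\|f\|_2/\sqrt q$.

Talagrand's inequality gives $\|Z_{T,t}(f)\|_{L_P(B)}\lesssim H(f)$. Taking the maximum over rounded tests costs a factor $e^3$, so $\|N_{J,v}(f)\|_{L_P(B)}\lesssim H(f)$.

Since $H(\Pi f)=H(f)$, Fubini's theorem and Markov's inequality give an absolute constant $C'$ with

$$\mathbb P_B\Big[\|N_{J,v}(\Pi f)\|_{L_P(\Pi)}>C'H(f)\Big]\le e^{-8P}\le n^{-8}.$$

It remains to treat all $f$ simultaneously. The map $f\mapsto\|N_{J,v}(\Pi f)\|_{L_P(\Pi)}$ is a seminorm invariant under signed permutations. It is therefore monotone in the absolute values of the entries.

Normalize $\|f\|_\infty=1$. For $2^d\le j<2^{d+1}$, let $\bar f_j$ be the least power of two that is at least $\max(f^*_{2^d},1/n)$. Then $\bar f_j\ge f_j^*$, $\|\bar f\|_\infty=1$ and $\|\bar f\|_2^2\le12\|f\|_2^2$. So it suffices to treat the vectors $\bar f$.

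Each $\bar f$ is described by a nonincreasing sequence of at most $1+\log_2n$ terms, taken from a set of at most $1+\log_2n$ values. There are at most $4n^2$ such sequences. A union bound over them and over the at most $n^3$ triples $(J,a,v)$ gives failure probability at most $4n^{-3}$. ∎

## Appendix B: Proof of Lemma 2.2

Let $f$ be $u$ with its $k$ largest entries removed, so that $\|f\|_\infty\le\|u\|_{(k)}/k$. By (G2) with $a=k$ and Markov's inequality, with probability at least $1-e^{-kL}$,

$$N_{J,v}(\Pi f)\lesssim\sqrt{\frac{Js+kL}{sq}}\,\|u\|_2+\frac{Lv}s\|u\|_{(k)}. \tag{B.1}$$

Fix such a $\Pi$, and rename $\Pi u$ and $\Pi f$ as $u$ and $f$. The rest of the proof is deterministic.

A vector $w$ with at most $a$ nonzeros has at most $(2n)^a\le e^{2aL}$ images under signed permutations, all equally likely. Hence (G2) implies, for *every* such $w$ and every $J'\le a$,

$$N_{J',v}(w)\lesssim\sqrt{\frac{J's+aL}{sq}}\,\|w\|_2+\frac{aLv}s\|w\|_\infty. \tag{B.2}$$

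Let $E=\mathrm{Med}_B(Bu)-u$. Let $i_1,\dots,i_J$ index its $J$ largest entries, in decreasing order of magnitude. By rearrangement,

$$\|E\|_{J,v}=\sum_{j\le J}t_j|E_{i_j}|$$

for some $v\ge t_1\ge\dots\ge t_J\ge0$ with $\|t\|_2\le1$. We regard $t_j$ as the weight of coordinate $i_j$.

For $a=1,2,4,\dots,k$, put $T_a=\{i_j:j\le\min(a,J)\}$. Let $S_a$ be the union of $T_a$ and the positions of the $a$ largest entries of $u$, with ties broken as in the definition of $f$. Let $a(j)$ be the least power of two that is at least $j$.

**Selecting rows.** Call a pair $(j,b)$ *clean* if no column of $S_{a(j)}$ other than $i_j$ uses row $r(i_j,b)$. Clean pairs use distinct rows. Call the pair *large* if

$$\big|\sigma_{i_j,b}(Bu)_{r(i_j,b)}-u_{i_j}\big|\ge|E_{i_j}|.$$

By the definition of the median, each $j$ belongs to at least $s/2$ large pairs.

We have $|S_{a(j)}|\le\min(4j,2J)$, so (G1) applies to $S_{a(j)}$. At most $s|S_{a(j)}|/16\le js/4$ nonzero entries of these columns lie in rows shared by two or more of them. Thus at most $js/4$ pairs $(j',b)$ with $j'\le j$ are not clean.

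Let $c_j$ count the pairs $(j,b)$ that are both clean and large. We have shown that $c_1+\dots+c_j\ge js/4$ for every $j\le J$. Since $t_j|E_{i_j}|$ is nonincreasing, summation by parts gives

$$\frac s4\|E\|_{J,v}\le\sum_jc_jt_j|E_{i_j}|\le\sum_{(j,b)\text{ clean}}t_j\,\big|(Bu_{S_{a(j)}^c})_{r(i_j,b)}\big|. \tag{B.3}$$

**Summing over scales.** For powers of two $a<k$, let $w_a=u_{S_{2a}\setminus S_a}$. These vectors have disjoint supports. Each $w_a$ vanishes on $T_a$, has at most $2a$ nonzeros, and satisfies $\|w_a\|_\infty\le u_a^*$. Moreover,

$$u_{S_{a(j)}^c}=f_{T_k^c}+\sum_{a(j)\le a<k}w_a.$$

Substitute this into (B.3). The vector $w_a$ occurs only for $j\le a$, and clean pairs use distinct rows. Therefore

$$\tfrac14\|E\|_{J,v}\le N_{J,v}(f)+\sum_{a<k}N_{\min(a,J),v}(w_a).$$

By (B.2) with $2a$ in place of $a$, and Cauchy–Schwarz, the last sum is at most a constant times

$$\Big(\sum_{a<k}\frac{Js+aL}{sq}\Big)^{1/2}\|u\|_2+\frac{Lv}s\sum_{a<k}a\,u_a^*.$$

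There are $O(L)$ values of $a$, their sum is less than $k$, and $\sum_a a\,u_a^*\le2\|u\|_{(k)}$. Together with (B.1), this proves the lemma. ∎

## Appendix C: Proof of Lemma 2.3

Put $V=\lambda/\sqrt J\le v$. Then $\rho=\epsilon^2\lambda V^2$, and $\epsilon\lambda\le1$. The expected number of nonzeros in a column is $\rho m'\ge p/J\ge L^2$. The Chernoff bound gives the claimed probability of the conditioning event.

**The estimator.** Let $u=x-z$, and let $z'$ be $z$ with its $J$ largest entries removed, so that $\|z'\|_\infty\le J^{-1/2}$. Let $\psi_M$ denote truncation to $[-M,M]$. For a large absolute constant $C_3$, output

$$\|z\|_2^2+\frac1{\rho m'}\sum_{r\le m'}\psi_{C_3V}\big((G(2z'+u))_r\big)\ \psi_{C_3\epsilon\lambda V}\big((Gu)_r\big). \tag{6}$$

This can be computed from $G$, $Gx$ and $z$.

**Removing the large entries.** Write $u=g+f$, where $g$ keeps the $\lfloor V^{-2}\rfloor$ largest entries. Their number lies between $1$ and $J$. Testing $\|u\|_{J,v}\le\epsilon$ against $V\operatorname{sign}(g)$ gives

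$$\|g\|_1\le\epsilon/V,\qquad\|f\|_\infty\le2\epsilon V.$$

Testing against $g/2$ and $\pm(z-z')$ gives $\|g\|_2^2\le2\epsilon$ and $|\langle z-z',u\rangle|\le\epsilon$. Also $|\langle z',g\rangle|\le V\|g\|_1\le\epsilon$. With $w=2z'+f$, we obtain

$$\big|\|x\|_2^2-\|z\|_2^2-\langle w,f\rangle\big|\le6\epsilon.$$

Truncation is 1-Lipschitz. So replacing $u$ by $f$ in (6) changes its value by at most

$$\frac{2C_3V\|Gg\|_1}{\rho m'}\le4C_3V\|g\|_1\le4C_3\epsilon.$$

**Concentration.** It remains to show that, after this replacement, the normalized sum in (6) equals $\langle w,f\rangle\pm O(\epsilon)$. We work with the unconditioned $G$, whose rows are independent. Conditioning at most doubles the failure probability.

Let $Y_1=(Gw)_r$ and $Y_2=(Gf)_r$. We have $\|w\|_2\le4$, $\|f\|_2\le2$ and $\|w\|_\infty\le4V/\lambda$. Expanding gives $\mathbb EY_1Y_2=\rho\langle w,f\rangle$ and

$$\mathbb EY_1^2Y_2^2\le3\rho^2\|w\|_2^2\|f\|_2^2+\rho\|w\|_2^2\|f\|_\infty^2\lesssim\rho^2.$$

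Note that $\sqrt{\rho\lambda}=\epsilon\lambda V\le V$. For $C_3$ large, Bernstein's inequality gives

$$\mathbb P[|Y_1|>C_3V]+\mathbb P[|Y_2|>C_3\epsilon\lambda V]\le e^{-2\lambda}\le\epsilon^2.$$

Put $U=\rho^{-1}\psi_{C_3V}(Y_1)\psi_{C_3\epsilon\lambda V}(Y_2)$. By Cauchy–Schwarz, $\mathbb EU=\langle w,f\rangle\pm O(\epsilon)$. Also $\mathbb EU^2\lesssim1$ and $|U|\le C_3^2/\epsilon$.

By Bernstein's inequality, except with probability $e^{-3p}$, the average of $m'$ independent copies of $U$ differs from its mean by

$$O\Big(\sqrt{\frac p{m'}}+\frac p{\epsilon m'}\Big)=O(\epsilon).\qquad∎$$

## Appendix D: Proofs of Lemmas 2.4 and 2.5

Put $\zeta=4m/n$. Write $W_r$ for the rows of $W$ and $W^j$ for its columns.

**Proof of Lemma 2.4.** Fix the absolute values of the entries of $A$. For $\eta>0$, maximize $\sum_j\omega_j$ over $\omega\in[0,1]^n$ subject to

$$\sum_r\frac{\omega_j^2A_{rj}^2}{\eta+\sum_i\omega_i^2A_{ri}^2}\le\zeta\qquad\text{for every }j.$$

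The feasible set is compact and contains $0$. Increasing $\omega_j$ only relaxes the other constraints. So at a maximizer, constraint $j$ is tight whenever $\omega_j<1$. The left sides sum to at most $m$, so at most $m/\zeta=n/4$ coordinates are below $1$.

Let $\eta\to0$ along a subsequence on which this set of coordinates is fixed and $\omega$ converges. Take $\Omega$ to be the diagonal matrix of the limit. Passing to the limit in the terms from nonzero rows of $A\Omega$ gives $\|W^j\|_2^2\le\zeta$ for every $j$.

The matrix $\Omega$ depends only on the absolute values. With independent uniform signs,

$$\mathbb E\|WW^\top-I\|_F^2=\sum_{r\ne r'}\sum_jW_{rj}^2W_{r'j}^2\le\sum_j\|W^j\|_2^4\le\zeta m=\frac{4m^2}n.$$

By Markov's inequality, a sign-symmetric matrix is balanced with probability at least $3/4$. A distribution within total variation distance $1/2$ of it gives this event probability at least $1/4$. ∎

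**Proof of Lemma 2.5.** The rows of $W$ are unit vectors, so

$$\sum_i\sum_r|W_{ri}|\,\|W_r\|_1=\sum_r\|W_r\|_1^2\le\sum_r\|W_r\|_0\le ns.$$

Hence at least $n/4$ indices $i$ satisfy both $\Omega_{ii}=1$ and $\sum_r|W_{ri}|\,\|W_r\|_1\le2s$. Let $T$ consist of $h$ of them.

Put $t=\theta\mathbf 1_T/\sqrt h$ and $w=W^\top Wt$. Then

$$\|Wt\|_2^2\le h\zeta,\qquad\|w\|_1\le2\theta s\sqrt h=\kappa\tau,\qquad\|w\|_\infty\le\zeta\sqrt h\le\tau.$$

Independently for $j\notin T$, let $\tilde w_j=\tau\operatorname{sign}(w_j)$ with probability $|w_j|/\tau$, and let $\tilde w_j=0$ otherwise. Set $\tilde w=0$ on $T$. Then $\mathbb E\|\tilde w\|_0\le\kappa$ and

$$\mathbb E\|W(\tilde w-w_{T^c})\|_2^2\le\sum_j\tau|w_j|\,\|W^j\|_2^2\le\kappa\tau^2\zeta.$$

Fix an outcome in which each of these two quantities is at most three times its stated bound.

Consider

$$\xi=W(t-\tilde w)=(I-WW^\top)Wt+Ww_T+W(w_{T^c}-\tilde w).$$

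Using $n\ge m^4$ and $h\le m$, the squared norms of the three terms are at most

$$\frac{16m^2}n\,h\zeta\le\frac hn,\qquad(h\zeta)^3\le\frac1n,\qquad\frac{12\kappa\tau^2m}n,$$

respectively. So $n\|\xi\|_2^2\lesssim h+\kappa\tau^2m$.

Since $WW^\top\succeq I/2$, the vector $\Delta_0=W^\top(WW^\top)^{-1}\xi$ satisfies $\|\Delta_0\|_2^2\le2\|\xi\|_2^2$ and $W(t-\tilde w-\Delta_0)=0$. The matrices $W$ and $A\Omega$ have the same kernel, and $\Omega t=t$. Therefore

$$A(t-\Omega\tilde w)=A\Omega\Delta_0.$$

Let $g$ be $\Omega\tilde w$ with each entry rounded toward zero to a multiple of $\tau/n$, and put $\Delta=\Omega\Delta_0+\Omega\tilde w-g$. Then $A(t-g)=A\Delta$. The rounding error has squared norm at most $1/n$, which gives the stated bound on $\Delta$. ∎

## References

[AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

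[AY20] J. Alman, H. Yu. Faster update time for turnstile streaming algorithms. *SODA*, 2020.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[BH79] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

[BIR08] R. Berinde, P. Indyk, M. Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton*, 2008.

[CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[FKL18] C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.

[GLZ00] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

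[GMM22] V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*, 2022.

[GNP+13] A. Gilbert, H. Ngo, E. Porat, A. Rudra, M. Strauss. $\ell_2/\ell_2$-foreach sparse recovery with low risk. *ICALP*, 2013.

[HKL+23] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165.

[Jag19] M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.

[JW13] T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 2013.

[KN14] D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *JACM*, 2014.

[KNPW11] D. Kane, J. Nelson, E. Porat, D. Woodruff. Fast moment estimation in data streams in optimal space. *STOC*, 2011.

[KW11] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.

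[LNN15] K. G. Larsen, J. Nelson, H. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.

[LNW17] Y. Li, V. Nakos, D. Woodruff. On low-risk heavy hitters and sparse recovery schemes. arXiv:1709.02919.

[NN13] J. Nelson, H. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

[Tal96] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 1996.

[TZ12] M. Thorup, Y. Zhang. Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation. *SIAM J. Comput.*, 2012.

[WDL+09] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.
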